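# A Short Proof of the Convergence Rates for Bessel-Debiased Pseudo-Marginal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the loss in a generalised Bayesian posterior is estimated by simulation, exponentiating the estimate changes the target. Lu, Lee and Nicholls (2026) reduce this distortion with a Bessel factor. They prove total-variation rates for the corrected and uncorrected targets under Monte Carlo and randomised quasi-Monte Carlo sampling. We give an elementary proof of their theorem with its hypotheses and conclusions unchanged. The corrected weight is a harmonic function of the scaled block errors, and all its derivatives at the origin are bounded by one. A single induction, adding one summand at a time, then gives all four rates. The argument uses real power series and needs no cumulant bounds or integral representation of the Bessel function.

## 1 Introduction

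A pseudo-marginal chain (Andrieu and Roberts, 2009) runs on random estimates of an unnormalised density, and its target is determined by their mean. With sign reweighting, this remains true for estimates that can be negative (Lyne et al., 2015). In generalised Bayesian inference (Bissiri et al., 2016) the density of interest is

$$
\pi_n(\theta)\propto \exp\{-\beta_n\ell_n(\theta)\}\,\pi_0(\theta),
$$

with prior $\pi_0$, loss $\ell_n$ and learning rate $\beta_n\ge0$. Substituting an unbiased estimate of $\ell_n$ inflates the mean weight by a factor that depends on $\theta$.

Lu et al. (2026) divide a budget of $M$ evaluations into $K$ independent blocks and multiply the weight by a Bessel function of the sample variance across blocks. Their main result, Theorem 1, bounds the resulting posterior error. For Monte Carlo (MC) blocks the correction lowers the bound from order $\beta_n^2/M$ to order $\beta_n^3/M^2$. There is a corresponding gain for randomised quasi-Monte Carlo (RQMC) blocks.

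The delicate case is the corrected MC rate. When $\beta_n\asymp n$, it covers budgets $n^{3/2}\ll M\ll n^2$, for which the variance of the exponent diverges. The weight is then far from constant, and its mean is accurate only because of cancellation. Lu et al. capture this by writing the Bessel factor as an integral over a sphere and expanding a cumulant generating function (cgf) at complex arguments.

We obtain the cancellation directly. Adding a small centred vector with iid coordinates to the argument of a harmonic function changes its mean only at third order. The change is a combination of means of derivatives of that function. These derivatives are again harmonic, so one induction controls them all. Omitting harmonicity gives the uncorrected rates, and taking a single step gives the RQMC rates.

Section 2 fixes notation and Section 3 proves the two properties of the weight that we use. Section 4 states the theorem and reviews related work, and Section 5 is a brief discussion. Appendix A completes the proof. Appendix B, which the theorem does not need, recovers the leading error terms and treats two further block rules.

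## 2 Block Estimates and Their Errors

Fix $K\ge2$, a block size $B$, and $M=KB$. Given $\theta$, let $\widehat\ell^{(1)},\dots,\widehat\ell^{(K)}$ be iid unbiased estimates of $\ell_n(\theta)$. Write $\bar\ell$ for their average and $S^2=(K-1)^{-1}\sum_k(\widehat\ell^{(k)}-\bar\ell)^2$ for their sample variance. The block errors and their variance are

$$
X_k=\widehat\ell^{(k)}-\ell_n(\theta),\qquad X=(X_1,\dots,X_K),\qquad v_B(\theta)=\operatorname{Var}X_1 .
$$

An MC block averages an integrand $L(\theta,\xi)$ over $B$ iid inputs, so

$$
X_k=\frac1B\sum_{b=1}^B X_{k,b},\qquad X_{k,b}=L(\theta,\xi_{k,b})-\ell_n(\theta).
$$

Here the $X_{k,b}$ are iid and centred, with variance $\sigma^2(\theta)$. For RQMC we assume no independence within a block.

## 3 The Bessel-Corrected Weight as a Harmonic Function

### 3.1 Power series for the weight

The corrected weight of Lu et al. is $e^{-\beta_n\bar\ell}F$. With $\nu=(K-3)/2$ and $z=\beta_n\sqrt{(K-1)S^2/K}$, the factor is

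$$
F=\Gamma(\nu+1)(z/2)^{-\nu}J_\nu(z)=\sum_{j\ge0}\frac{(-z^2)^j}{D_j},
\qquad D_j=\prod_{i=1}^j 2i(2i+K-3).
$$

The second equality is the series defining $J_\nu$, and it also fixes the value at $z=0$. For $x\in\mathbb R^K$ with coordinate average $\bar x$, put

$$
Q(x)=\frac1K\sum_{k=1}^K(x_k-\bar x)^2,\qquad
f=\sum_{j\ge0}\frac{(-Q)^j}{D_j},\qquad
h_0=e^{-\bar x},\qquad h=e^{-\bar x}f .
$$

Since $z^2=Q(\beta_nX)$, the uncorrected and corrected weights equal $e^{-\beta_n\ell_n(\theta)}$ times $h_0(\beta_nX)$ and $h(\beta_nX)$ respectively.

### 3.2 Coefficient bound and harmonicity

We use multi-indices $\gamma\in\{0,1,2,\dots\}^K$ and write $|x|=\sum_k|x_k|$ and $\Delta=\sum_k\partial_k^2$. Define two classes of functions on $\mathbb R^K$:

$$
\mathcal G_2=\Big\{g=\sum_\gamma a_\gamma\frac{x^\gamma}{\gamma!}\ :\ |a_\gamma|\le1\text{ for all }\gamma\Big\},
\qquad
\mathcal G_3=\{g\in\mathcal G_2:\Delta g=0\}.
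$$

The subscript will be the order of the error in one step. Every such series converges absolutely, with $|g(x)|\le e^{|x|}$. Differentiation shifts the coefficients $a_\gamma$ and commutes with $\Delta$, so **both classes are closed under partial differentiation**.

**Proposition 1.** *We have $h_0\in\mathcal G_2$ and $h\in\mathcal G_3$.*

*Proof.* Write $g\preceq G$ when each Taylor coefficient of $g$ is bounded in absolute value by the corresponding coefficient of $G$. This relation respects sums and products. With $s=\sum_kx_k$, membership of $\mathcal G_2$ means $g\preceq e^s$.

In $Q$, the coefficient of $x_k^2$ is $(K-1)/K^2$ and that of $x_kx_l$, $k<l$, is $-2/K^2$. As $K\ge2$, we have $Q\preceq(s/2)^2$, $-\bar x\preceq s/2$ and $D_j\ge(2j)!$. Hence $h_0\preceq e^{s/2}$ and $f\preceq\cosh(s/2)\preceq e^{s/2}$. Both $h_0$ and $h=h_0f$ therefore lie in $\mathcal G_2$.

From $\partial_kQ=2(x_k-\bar x)/K$ we get

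$$
\sum_k\partial_kQ=0,\qquad \sum_k(\partial_kQ)^2=\frac{4Q}{K},\qquad \Delta Q=\frac{2(K-1)}{K}.
$$

The first identity gives $\sum_k\partial_kf=0$. The other two give $\Delta(Q^j)=K^{-1}2j(2j+K-3)Q^{j-1}$ for $j\ge1$, so $\Delta f=-f/K$. Thus

$$
\Delta h=e^{-\bar x}\Big(\frac fK-\frac2K\sum_k\partial_kf+\Delta f\Big)=0 .\qquad\square
$$

## 4 Accuracy of the Finite-Block Targets

### 4.1 Targets and regularity condition

The mean weights, relative to the intended weight, are

$$
u_{n,M}(\theta)=\mathbb E\,h_0(\beta_nX),\qquad w_{n,M}(\theta)=\mathbb E\,h(\beta_nX).\tag{1}
$$

The uncorrected target and the sign-reweighted corrected target are

$$
\pi^{(0)}_{n,M}=\frac{u_{n,M}\,\pi_n}{\mathbb E_{\pi_n}u_{n,M}},\qquad
\pi_{n,M}=\frac{w_{n,M}\,\pi_n}{\mathbb E_{\pi_n}w_{n,M}} .
$$

Let $V=X_{1,1}/\sigma(\theta)$ for MC blocks and $V=X_1/\sqrt{v_B(\theta)}$ for RQMC blocks, with $V=0$ if the variance is zero. The following is Assumption B.1 of Lu et al.

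**Assumption 1.** There are $\eta>0$, $C_\varphi<\infty$ and sets $\mathcal O_n$ with $\pi_n(\mathcal O_n)=1$ with the following property. For all $n$, $B$ and $\theta\in\mathcal O_n$, the cgf $\varphi(\zeta)=\log\mathbb Ee^{\zeta V}$ has an analytic extension to a neighbourhood of the disc $|\zeta|\le\eta$, and $|\varphi|\le C_\varphi$ on that disc. In the MC case, $\sigma(\theta)\le\bar\sigma$ on every $\mathcal O_n$ for some constant $\bar\sigma>0$.

### 4.2 Rates of convergence

**Theorem 1** (Lu et al., 2026, Theorem 1). *Fix $K\ge2$, let $B_n\to\infty$ and $M_n=KB_n$, and let Assumption 1 hold.*

*(a) For MC blocks,*

$$
\begin{aligned}
\|\pi^{(0)}_{n,M_n}-\pi_n\|_{\rm TV}&=O(\beta_n^2/M_n) &&\text{if }\beta_n^2/M_n\to0,\\
\|\pi_{n,M_n}-\pi_n\|_{\rm TV}&=O(\beta_n^3/M_n^2) &&\text{if }\beta_n^3/M_n^2\to0 .
\end{aligned}
$$

*For $\beta_n\asymp n$, these conditions are $M_n/n^2\to\infty$ and $M_n/n^{3/2}\to\infty$ respectively.*

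*(b) For RQMC blocks with fixed input dimension $d$, suppose there are constants $C,\alpha>0$ such that, for $\pi_n$-almost every $\theta$,*

$$
v_{B_n}(\theta)\le\bar v_n\equiv CB_n^{-\alpha}\{\log(2+B_n)\}^{d-1}.
$$

*If $\delta_n\equiv\beta_n^2M_n^{-\alpha}\{\log(2+M_n)\}^{d-1}\to0$, then*

$$
\|\pi^{(0)}_{n,M_n}-\pi_n\|_{\rm TV}=O(\delta_n),\qquad
\|\pi_{n,M_n}-\pi_n\|_{\rm TV}=O(\delta_n^{3/2}).
$$

*For $\beta_n\asymp n$, we have $\delta_n\to0$ exactly when $M_n/[n^{2/\alpha}\{\log(2+M_n)\}^{(d-1)/\alpha}]\to\infty$.*

The proof is in Appendix A. We write $\beta_nX$ as a sum of $N$ independent steps of scale $t$. Lemma 1 shows that such a sum moves the mean of any $g\in\mathcal G_p$ by $O(Nt^p)$ when $Nt^p$ is small. Proposition 1 lets us take $p=2$ for $u_{n,M}$ and $p=3$ for $w_{n,M}$, which gives the four entries of Table 1. Positivity of $w_{n,M_n}$ for large $n$ is part of the conclusion.

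| Blocks | Steps $N$ | Scale $t$ | Uncorrected: $Nt^2$ | Corrected: $Nt^3$ |
|---|---|---|---|---|
| MC | $B_n$ | $O(\beta_n/M_n)$ | $O(\beta_n^2/M_n)$ | $O(\beta_n^3/M_n^2)$ |
| RQMC | $1$ | $O(\delta_n^{1/2})$ | $O(\delta_n)$ | $O(\delta_n^{3/2})$ |

*Table 1: The four rates as cases of one bound.*

#### 4.2.1 Related work on the rates and the method

Series of the type defining $F$ go back to Finney's (1941) unbiased estimators for the lognormal distribution. Ceperley and Dewing (1999) used the Bessel factor in MCMC with noisy energies. At fixed $n$, Frazier et al. (2024) bound the uncorrected error by order $M^{-1}$. Quiroz et al. (2019) reach order $M^{-2}$ for data subsampling with a different, positive correction.

The closest work is the proof of Lu et al. (2026, Appendix B), which is the only earlier proof of Theorem 1 that we know. It bounds cumulants of every order by Cauchy's estimate. It then represents $F$ through the characteristic function of the uniform law on a sphere (Schoenberg, 1938) and expands $u_{n,M}$ and $w_{n,M}$ separately. Our argument needs none of these steps, and shares only the final normalisation. Harmonicity is implicit in their work: their identity $\sum_kc_k(u)^2=0$ says that each complex exponential in the spherical integral is harmonic.

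Our tools are classical. The relation $\preceq$ comes from Cauchy's method of majorants. Taylor expansion one summand at a time is due to Lindeberg (1922), and Trotter (1959) gave it an operator form. The vanishing of the first two Taylor terms of a harmonic function is standard for random walks; see, for example, Denisov and Wachtel (2018, proof of Lemma 7).

Those arguments truncate the Taylor series and take absolute values inside the expectation. Here that would lose the cancellation needed when $\beta_n^2/M_n\to\infty$. We keep the whole series, so that only signed means of derivatives appear and the induction hypothesis applies to each of them.

## 5 Discussion

The Bessel factor makes the Gibbs weight harmonic in the block errors. This removes the quadratic term from each step of a random walk and replaces $Nt^2$ by $Nt^3$, which accounts for both gains in Theorem 1.

The proof uses the cgf condition only through an exponential moment, and it does not need identically distributed steps. Appendix B.2 gives one application of each observation. As in Lu et al., the constants depend on $K$. The bounds concern the target and say nothing about how fast the chain mixes.

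## Appendix A: Proof of the rates in Section 4.2

### A.1 Adding one step at a time

**Lemma 1.** *Let $Y_1,\dots,Y_N$ be independent random vectors in $\mathbb R^K$, each with iid centred coordinates and $\mathbb Ee^{|Y_b|}\le A$. Let $0\le t\le1$ and $W_m=t(Y_1+\dots+Y_m)$. For $p\in\{2,3\}$, $g\in\mathcal G_p$ and $0\le m\le N$,*

$$
|\mathbb Eg(W_m)-g(0)|\le(1+At^p)^m-1 .\tag{A.1}
$$

*Proof.* We use induction on $m$, for all $g\in\mathcal G_p$ at once. The case $m=0$ is trivial. Suppose (A.1) holds for some $m<N$, and expand

$$
g(W_{m+1})=\sum_\gamma\frac{t^{|\gamma|}Y_{m+1}^\gamma}{\gamma!}\,\partial^\gamma g(W_m).
$$

The absolute values of the terms sum to at most $e^{|Y_{m+1}|+|W_m|}$, which has mean at most $A^{m+1}$. We may therefore take expectations termwise, and each term factorises by independence.

The terms with $|\gamma|=1$ have mean zero. Those with $|\gamma|=2$ contribute $\tfrac12t^2\operatorname{Var}(Y_{m+1,1})\,\mathbb E\Delta g(W_m)$, which is zero when $p=3$. For either value of $p$, then,

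$$
\mathbb Eg(W_{m+1})-\mathbb Eg(W_m)
=\sum_{|\gamma|\ge p}\frac{t^{|\gamma|}\,\mathbb EY_{m+1}^\gamma}{\gamma!}\;\mathbb E\,\partial^\gamma g(W_m).\tag{A.2}
$$

Each $\partial^\gamma g$ lies in $\mathcal G_p$ and has $|\partial^\gamma g(0)|\le1$. The induction hypothesis thus gives $|\mathbb E\,\partial^\gamma g(W_m)|\le(1+At^p)^m$. Also $t^{|\gamma|}\le t^p$ in (A.2), and $\sum_\gamma|\mathbb EY_{m+1}^\gamma|/\gamma!\le\mathbb Ee^{|Y_{m+1}|}\le A$.

So (A.2) is at most $At^p(1+At^p)^m$ in absolute value. Adding this to the bound (A.1) gives $(1+At^p)^{m+1}-1$. $\square$

### A.2 Total variation: Proof of Theorem 1

*Exponential moment.* Under Assumption 1,

$$
\mathbb Ee^{\eta|V|}\le2\,\mathbb E\cosh(\eta V)=e^{\varphi(\eta)}+e^{\varphi(-\eta)}\le2e^{C_\varphi}.\tag{A.3}
$$

(The equality holds even if $\varphi$ is only known to agree with the cgf near zero. The Taylor series of $e^\varphi$ has coefficients $\mathbb EV^j/j!$ and converges at $\pm\eta$, and monotone convergence identifies its even part.) Put $A=(2e^{C_\varphi})^K$.

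*Choice of steps.* Take

$$
\begin{aligned}
\text{MC:}\quad&N=B_n,&&Y_b=\frac{\eta}{\bar\sigma}(X_{1,b},\dots,X_{K,b}),&&t=\frac{\beta_n\bar\sigma}{\eta B_n};\\
\text{RQMC:}\quad&N=1,&&Y_1=\frac{\eta}{\sqrt{\bar v_n}}\,X,&&t=\frac{\beta_n\sqrt{\bar v_n}}{\eta}.
\end{aligned}
$$

In both cases $W_N=\beta_nX$, and $t$ does not depend on $\theta$. For $\pi_n$-almost every $\theta$, the coordinates of $Y_b$ are iid copies of $c\eta V$ for some $c\in[0,1]$. Hence $\mathbb Ee^{|Y_b|}\le A$ by (A.3). Since $B_n=M_n/K$ with $K$ fixed, $t$ and $Nt^p$ have the orders shown in Table 1.

*Conclusion.* Let $(\rho,p)$ be $(u_{n,M_n},2)$ or $(w_{n,M_n},3)$. In each of the four cases the hypothesis gives $Nt^p\to0$, so $t\le1$ for large $n$. By (1), Proposition 1, Lemma 1 and $h_0(0)=h(0)=1$,

$$
|\rho(\theta)-1|\le\varepsilon_n\equiv e^{ANt^p}-1=O(Nt^p)\qquad\text{for $\pi_n$-almost every }\theta .
$$

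Once $\varepsilon_n<1$, the factor $\rho$ is positive and bounded, so it defines a probability measure, and

$$
\Big\|\frac{\rho\,\pi_n}{\mathbb E_{\pi_n}\rho}-\pi_n\Big\|_{\rm TV}
=\frac{\mathbb E_{\pi_n}|\rho-\mathbb E_{\pi_n}\rho|}{2\,\mathbb E_{\pi_n}\rho}
\le\frac{\varepsilon_n}{1-\varepsilon_n}=O(Nt^p).\tag{A.4}
$$

This proves the four rates. The budget statements follow on substituting $\beta_n\asymp n$ into the hypotheses. $\square$

## Appendix B: Further consequences of the induction

### B.1 Leading terms

Lu et al. also identify the leading terms of the two biases, in their Lemma 3 and Corollary B.1. These can be read from (A.2).

**Corollary B.1.** *In each case of Theorem 1, with $N$ and $t$ as in Appendix A.2, the corresponding expansion below holds uniformly over $\pi_n$-almost every $\theta$:*

$$
u_{n,M_n}=1+\frac{\beta_n^2\,\mathbb EX_1^2}{2K}+O(Nt^3+N^2t^4),\qquad
w_{n,M_n}=1+\frac{\beta_n^3\,\mathbb EX_1^3}{3K^2}+O(Nt^4+N^2t^6).
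$$

*If $a(\theta)$ denotes the second term of the expansion, the total-variation error is $\frac12\mathbb E_{\pi_n}|a-\mathbb E_{\pi_n}a|$, up to a remainder of the same order.*

*Proof.* Take $(g,p)=(h_0,2)$ or $(h,3)$ in (A.2). By (A.1), replacing each $\mathbb E\,\partial^\gamma g(W_m)$ by $\partial^\gamma g(0)$ costs at most $At^p\varepsilon_n$ in total. Dropping the terms with $|\gamma|>p$ then costs at most $At^{p+1}$.

A mixed monomial of degree at most three contains some coordinate to the first power, so only pure powers have non-zero mean. Second and third moments add over independent centred summands. Summing over $m$ and using the symmetry of $g$ gives

$$
\mathbb Eg(\beta_nX)=1+Kc_g\,\beta_n^p\,\mathbb EX_1^p+O\{Nt^p(t+\varepsilon_n)\},
$$

where $c_g$ is the coefficient of $x_1^p$ in $g$. On the first coordinate axis, $h_0=e^{-x_1/K}$ and $f=1-x_1^2/(2K^2)+O(x_1^4)$. Hence $c_{h_0}=1/(2K^2)$ and $c_h=1/(3K^3)$. The last claim follows from the equality in (A.4). $\square$

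### B.2 Bounded and stratified integrands

Both cases below use the concluding step of Appendix A.2 with $A=e^K$, and neither needs Assumption 1. Each rate holds whenever it tends to zero.

*Bounded MC errors.* Suppose $|X_{k,b}|\le R$ for a constant $R>0$. Taking $N=B$, $Y_b=(X_{1,b},\dots,X_{K,b})/R$ and $t=\beta_nR/B$ gives both rates of Theorem 1(a). Assumption 1 can fail here. For example, let $L(\theta,\xi)=\mathbf 1\{\xi\le\theta\}$, with $\xi$ and the prior uniform on $(0,1)$. Then $\mathbb EV^3=(1-2\theta)/\sqrt{\theta(1-\theta)}$ is unbounded, which rules out (A.3).

*Stratified blocks.* Let the inputs $\xi_{k,b}$ be independent and uniform on $[(b-1)/B,\,b/B]$. Suppose $L(\theta,\cdot)$ is $\Lambda$-Lipschitz on $[0,1]$, uniformly in $n$ and $\theta$. The variables

$$
Y_{b,k}=\frac B\Lambda\{L(\theta,\xi_{k,b})-\mathbb EL(\theta,\xi_{k,b})\}
$$

are bounded by one, and $W_N=\beta_nX$ with $N=B$ and $t=\beta_n\Lambda/B^2$. The uncorrected error is therefore $O(\beta_n^2/M^3)$ and the corrected error is $O(\beta_n^3/M^5)$. The latter improves on the order $\beta_n^3/M^{9/2}$ in Theorem 1(b) with $\alpha=3$ and $d=1$.
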